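# Sharp Step-Size and Heterogeneity Thresholds for Distributed Optimization with Barzilai–Borwein Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DGM-BB-C, the gradient tracking method of Gao, Liu, Dai, Huang and Yang in which every agent takes its own Barzilai–Borwein (BB) step. For $L$-smooth, $\mu$-strongly convex objectives, its geometric convergence is known under the hypothesis that the mean step never exceeds $2/L-\mu/L^2$. The method does not enforce this hypothesis. We weaken or remove it without changing the method. If $\kappa=L/\mu\le3$, no hypothesis on the steps is needed. If $\kappa\ge15/2$, the exact threshold for the mean step is $(\kappa+1-\sqrt{\kappa^2-6\kappa+1})/(2L)$, which exceeds $2/L$. For quadratics of any condition number, no hypothesis on the steps is needed when the local Hessians agree within a factor less than $3+2\sqrt2$, and this factor is sharp. One extra scalar per message removes that restriction too. In all these results the number of consensus rounds is constant, and the initial point is arbitrary.

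## I. Introduction

In distributed optimization, $n$ agents minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$. Agent $i$ knows only $f_i$ and communicates only with its neighbors. Such problems arise in estimation, learning and control. The distributed gradient method [2] needs vanishing steps to reach the minimizer, whereas EXTRA [3] and gradient tracking [4], [5] converge geometrically with suitably small constant steps.

The BB rule [6] computes a step from the last two iterates and needs no tuning. On a single strongly convex quadratic it converges [7] at a geometric rate [8], [9]. Yang and Yuan recently found its sharp asymptotic rate and a Lyapunov function [10], [11]. On other strongly convex functions it can cycle [12].

Gao et al. [1] combined local BB steps with gradient tracking and $R$ inner consensus rounds. Their Theorem 1 gives geometric convergence for large enough $R$, provided that the mean $\bar\alpha_k$ of the local steps satisfies
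$$\bar\alpha_k\le \frac2L-\frac{\mu}{L^2}\qquad\text{for all }k.\tag{1}$$
BB steps range over $[1/L,1/\mu]$, and this range implies (1) only when $\kappa=1$. Even with $2/L$ in place of the bound in (1), an argument that requires every gradient step to contract reaches only $\kappa<2$.

Hu et al. [13] carried the comparison-matrix analysis to directed networks. The distributed spectral method of [14] and its extension [15] are analyzed with steps confined to a safeguarding interval. Other adaptive methods replace the BB rule by a different one [16], [17]. Wang et al. [18] design a step rule from the curvature heterogeneity of scalar quadratics. To our knowledge, it has remained open when the unsafeguarded local BB steps themselves converge.

This paper proves the following.

1. For $\kappa\le3$, hypothesis (1) can be deleted.
2. For every $\kappa$, the bound in (1) can be raised above $2/L$. For $\kappa\ge15/2$ we determine the best possible bound.
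3. For quadratic and nearly quadratic objectives with arbitrary $\kappa$, hypothesis (1) can be deleted if a heterogeneity index $\chi$ is below $2$. The constant $2$ is sharp. If the agents also average one scalar, no bound on $\chi$ is needed.

The main observation is that a long mean step certifies low curvature along the preceding displacement, and that this certificate survives averaging over the agents. We combine it with the interpolation inequalities of smooth convex functions [19], [20]. Using such inequalities across several iterations to justify steps beyond $2/L$ is an idea from [21], [22], where the steps are prescribed in advance. Our quadratic argument is a quantitative form of Raydan's induction over the spectrum [7].

Section II describes the method and Section III gives the main results. Section IV collects auxiliary relations, and Section V proves the two key lemmas. Section VI contains the examples that show sharpness, and Section VII concludes.

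*Notations:* For vectors, $\|\cdot\|$ is the Euclidean norm. For a stack $\mathbf v=[v^1,\dots,v^n]^T$ we put $\|\mathbf v\|^2=\frac1n\sum_i\|v^i\|^2$ and $\bar v=\frac1n\sum_iv^i$, and $\mathbf v^\perp$ is the stack of the $v^i-\bar v$. The stack of the $\nabla f_i(x^i)$ is $\nabla\mathbf f(\mathbf x)$. The minimizer of $f$ is $x^*$, and $\mathbf x^*$ is the stack of $n$ copies of it.

## II. Problem Formulation and the Method

The following assumptions are in force throughout.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** The weight matrix $W$ is nonnegative and doubly stochastic, and the spectral norm $\delta$ of $W-\frac1n\mathbf 1\mathbf 1^T$ is less than $1$.

### A. The Local Barzilai–Borwein Step Sizes

For $k\ge1$, let $s_k^i=x_k^i-x_{k-1}^i$ and $z_k^i=\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)$. Agent $i$ uses
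$$\alpha_k^i=\frac{\|s_k^i\|^2}{\langle s_k^i,z_k^i\rangle}\qquad\text{or}\qquad\alpha_k^i=\frac{\langle s_k^i,z_k^i\rangle}{\|z_k^i\|^2}.\tag{2}$$
The choice may vary with $i$ and $k$. If $s_k^i=0$, any value in $[1/L,1/\mu]$ is allowed.

### B. The DGM-BB-C Algorithm

Take any $\mathbf x_0$ and any $\alpha_0^i>0$, and set $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$. With $D_k=\operatorname{diag}(\alpha_k^1,\dots,\alpha_k^n)$, the method of [1] is
$$\mathbf x_{k+1}=W^R(\mathbf x_k-D_k\mathbf y_k),\qquad \mathbf y_{k+1}=W^R\big(\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\big).\tag{3}$$

**Remark 1.** Dividing each $f_i$ by $L$ and multiplying each step by $L$ leaves $\mathbf x_k$ unchanged. All lemmas and proofs therefore use $L=1$ and $\mu=1/\kappa$.

**Remark 2.** In Theorem 2(b) we also consider a *pooled* rule. Let $c_k^i$ be the reciprocal of the value in (2), and use the step $1/[W^R\mathbf c_k]^i$ instead. These scalars can travel with the messages that form $\mathbf y_k$, so no rounds are added. Consensus on curvatures also appears in [18]. All our other statements concern the unmodified method.

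## III. Main Results

We first derive the curvature certificate, then state a contraction lemma and deduce Theorem 1. Theorem 2 follows the same pattern. Put
$$g_k=\nabla f(\bar x_k),\qquad d_k=\bar x_{k+1}-\bar x_k,\qquad A_k=L\bar\alpha_k,\qquad E_k=\|\mathbf x_k^\perp\|+B\|\mathbf y_k^\perp\|,$$
where $B\ge1$ is specified in each lemma. Define
$$\ell(A)=1-\frac{A-1}{\kappa},\qquad\Lambda(\kappa)=\frac{\kappa+1-\sqrt{\kappa^2-6\kappa+1}}2\quad(\kappa\ge3+2\sqrt2).$$
Thus $\Lambda(\kappa)$ is the smaller root of $A\ell(A)=2$. It decreases to $2$ as $\kappa\to\infty$, and $\Lambda(15/2)=5/2$.

**Lemma 1.** For $k\ge1$, the steps (2) satisfy $1\le\alpha_k^i\le\kappa$ and
$$\big\|z_k^i-\tfrac12\ell(\alpha_k^i)s_k^i\big\|\le\tfrac12\ell(\alpha_k^i)\|s_k^i\|.\tag{4}$$

*Proof.* Drop the indices and assume $s\ne0$, the other case being trivial. By Cauchy–Schwarz, the second quotient in (2) is at most the first. The range, already noted in [1], follows from $\|z\|^2\le\langle s,z\rangle$ and $\mu\|s\|^2\le\langle s,z\rangle$.

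By [19, Theorem 2.1.12], $\|z\|^2+\mu\|s\|^2\le(1+\mu)\langle s,z\rangle$. Since $\|s\|^2\ge\alpha\langle s,z\rangle$, we obtain $\|z\|^2\le\ell(\alpha)\langle s,z\rangle$, which is (4). ∎

The gradient norm need not decrease at every iteration. We weight it by a function $\omega$ of the mean step and look up to two iterations ahead. There are two sets of parameters. In both, $\omega(A)=1$ for $1\le A\le\tau$.

| Case | $\kappa$ | $\bar A$ | $q_0$ | $\tau$ | $\theta$ | $\omega(A)$ for $\tau<A\le\bar A$ |
|---|---|---|---|---|---|---|
| I | $3$ | $3$ | $24/25$ | $7/5$ | $1/5$ | $(A+1)/4$ |
| II | $\ge15/2$ | in $[2,\Lambda(\kappa))$ | $\bar A\ell(\bar A)/2$ | $5/3$ | $4/9$ | $1/\big(1+\mu\bar A(\bar A-A)\big)$ |

Lemma 6 below shows that $13/15\le q_0<1$ and $1/2\le\omega\le1$.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. In Case I or II, let $B=\sqrt{3\kappa}$ and $\eta=8B\delta^R\le1/20$. Suppose that $k\ge1$, that $A_k,A_{k+1},A_{k+2}\le\bar A$, and that for some $N>0$
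$$\omega(A_k)\|g_k\|\le N,\qquad E_k\le20\eta N.\tag{5}$$
Then $\|g_{k+1}\|\le11N$ and $E_{k+1},E_{k+2}\le12\eta N$. Moreover, for some $j\in\{1,2\}$,
$$\omega(A_{k+j})\|g_{k+j}\|\le(q_0+C_0\eta)^jN.$$

The proof is in Section V-A.

**Theorem 1.** There is an absolute constant $C$ such that the following holds. Suppose that either

- (a) $\kappa\le3$, and put $q_0=24/25$; or
- (b) $\kappa\ge15/2$ and $\bar\alpha_k\le\bar A/L$ for all large $k$, where $2\le\bar A<\Lambda(\kappa)$, and put $q_0=\bar A\ell(\bar A)/2<1$.

If $R$ is so large that $q:=q_0+C\sqrt\kappa\,\delta^R<1$, then the iterates of DGM-BB-C satisfy $\|\mathbf x_k-\mathbf x^*\|\le Mq^k$ for some $M$ and all $k$.

The threshold in (b) is exact. For every $\kappa\ge15/2$ and $\bar A>\Lambda(\kappa)$, there is an instance with $\bar\alpha_k\le\bar A/L$ for all $k$ that diverges for every $R$.

*Proof.* In (a), replace $\mu$ by $L/3$. This is Case I, and Lemma 1 gives $A_k\le3$ for all $k\ge1$. Part (b) is Case II. Take $C=24\max\{C_0,20\}$. Then $q<1$ implies $\eta\le1/20$, and $q_0+C_0\eta\le q$.

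Let $A_k\le\bar A$ for all $k\ge k_0\ge1$. By Lemma 4 below, $E_{k_0+1}\le\eta(\|g_{k_0}\|+E_{k_0})$, so (5) holds at $k_0+1$ for some $N$.

Since $12\le20q^2$, Lemma 2 shows that (5) for the pair $(k,N)$ implies (5) for $(k+j,q^jN)$. It also bounds the iterate that is skipped when $j=2$. By induction, $\|g_k\|+E_k$ is at most a constant times $q^k$. Strong convexity gives
$$\|\mathbf x_k-\mathbf x^*\|\le E_k+\kappa\|g_k\|,\tag{6}$$
and the rate follows. Exactness is shown in Example 1. ∎

**Remark 3.** For $3<\kappa<15/2$, apply (b) with $\mu$ replaced by $2L/15$. Every bound on $\bar\alpha_k$ below $5/(2L)$ is then admissible. Hence our hypothesis on the steps is weaker than (1) for every $\kappa>1$. Some hypothesis is unavoidable once $\kappa\ge3+\sqrt5$, by Example 2.

**Remark 4.** The requirement on $R$ also improves for large $\kappa$. The conditions of [1, Lemma 4] force $\delta^R<\mu c_1/(L\sqrt n\,c_3)<\kappa^{-3}$ in the notation used there, and the resulting rate is at least $1-1/\kappa$. Under (1) we may take $\bar A=2$, which gives the rate $1-1/\kappa+C\sqrt\kappa\,\delta^R$. Thus $\delta^R<\kappa^{-3/2}/C$ suffices. As $\kappa\to\infty$, this is half as many rounds.

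For large $\kappa$ we have $\Lambda(\kappa)=2+2/\kappa+O(\kappa^{-2})$, so a bound on the mean step alone cannot justify steps of order $1/\mu$. The obstruction in Example 1 is disagreement between the local curvatures. We now show that, for quadratics, controlling this disagreement is enough.

**Assumption 4.** There are symmetric matrices $\mu I\preceq H_i\preceq LI$ and a number $\nu\ge0$ such that each map $x\mapsto\nabla f_i(x)-H_ix$ is $\nu L$-Lipschitz.

Quadratic objectives satisfy this with $\nu=0$. Let $H=\frac1n\sum_iH_i$ and define the heterogeneity index
$$\chi=\max_{\|e\|=1}\ (e^THe)\cdot\frac1n\sum_{i=1}^n\frac1{e^TH_ie}\ \ge1.$$
When $\chi<2$, put
$$\Delta=\frac{2-\chi}4,\qquad\rho=\min\Big\{\frac1\kappa,\Delta\Big\},\qquad m=\Big\lceil\frac1\Delta\ln\frac{16\kappa}\rho\Big\rceil,\qquad\xi=\frac{\rho}{24\kappa^{m+5}}.\tag{7}$$
For the pooled rule, use (7) with $\chi$ replaced by $1$, whatever the $H_i$ are.

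**Lemma 3.** Let Assumption 4 hold, and suppose that $\chi<2$ or that the pooled rule is used. Let $\nu\le\xi$, $\delta^R\le\xi/(18\kappa^2)$, $B=\kappa$ and $q=1-\rho/2$. If $k\ge2$, $N>0$ and
$$\|H^{-m}g_j\|\le Nq^j,\qquad E_j\le\xi Nq^j\tag{8}$$
for $j=k-1$ and $j=k$, then (8) holds for $j=k+1$.

The proof is in Section V-B.

**Theorem 2.** Let Assumption 4 hold, with $\kappa$ arbitrary. Suppose that either

- (a) the steps are given by (2), and $\chi<2$; or
- (b) the pooled rule is used.

If $\nu\le\xi$ and $\delta^R\le\xi/(18\kappa^2)$, then every run satisfies $\|\mathbf x_k-\mathbf x^*\|\le M(1-\rho/2)^k$ for some $M$ and all $k$.

*Proof.* Choose $N$ so that (8) holds for $j=1,2$. By Lemma 3 it holds for all $j\ge1$. Since $\|g_j\|\le\|H^{-m}g_j\|$, the claim follows from (6). ∎

**Corollary 1.** Let the $f_i$ be quadratic, with Hessians satisfying $S\preceq H_i\preceq tS$ for some $S\succ0$ and $t<3+2\sqrt2$. Then DGM-BB-C converges geometrically from every initial point whenever
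$$R\ln(1/\delta)\ge C_t\ln^2(2\kappa),$$
where $C_t$ depends only on $t$. For $t=3+2\sqrt2$ there is an instance, with $\chi=2$, that converges for no $R$.

*Proof.* This is the Kantorovich inequality. The numbers $t_i=e^TH_ie/e^TSe$ lie in $[1,t]$, so $1/t_i\le(1+t-t_i)/t$. Averaging and multiplying by the mean of the $t_i$ gives $\chi\le(1+t)^2/(4t)<2$. By (7), $\ln(18\kappa^2/\xi)\le C_t\ln^2(2\kappa)$, and Theorem 2(a) applies. The last claim is in Example 1. ∎

**Remark 5.** Theorem 2 places no bound on $\bar\alpha_k$, which may be as large as $1/\mu$. This is about $\kappa/2$ times the bound in (1). The price is a number of rounds of order $\ln^2\kappa$ instead of $\ln\kappa$. In both theorems, the requirement on $R$ is independent of $p$ and depends on the network only through $\delta$.

## IV. Auxiliary Relations

Lemma 4 controls the network errors and averages the certificate (4). Lemma 5 records consequences of convexity at three points. Lemma 6 contains the scalar inequalities behind the choice of $\omega$.

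**Lemma 4.** Let $k\ge1$ and $\hat A,B\ge1$. Suppose that $A_k\le\hat A$, $\frac1n\sum_i(\alpha_k^i)^2\le B^2$, $\max_i\alpha_k^i\le B^2$, and $\eta:=(\hat A+5)B\delta^R\le1$. Then
$$\|d_k+A_kg_k\|\le\hat AE_k,\qquad E_{k+1}\le\eta(\|g_k\|+E_k).\tag{9}$$
If the steps are given by (2), then also
$$\big\|g_{k+1}-g_k-\tfrac12\ell(A_{k+1})d_k\big\|\le\tfrac12\ell(A_{k+1})\|d_k\|+2(E_k+E_{k+1}).\tag{10}$$

*Proof.* Averaging (3) gives the usual identity $\bar y_k=\frac1n\sum_i\nabla f_i(x_k^i)$. Hence $\|\bar y_k-g_k\|\le\|\mathbf x_k^\perp\|$. Also
$$d_k=-A_k\bar y_k-\frac1n\sum_i\alpha_k^i(y_k^i-\bar y_k),$$
and Cauchy–Schwarz gives the first bound in (9).

Next, $\|D_k\mathbf y_k\|\le B\|\bar y_k\|+B^2\|\mathbf y_k^\perp\|\le B(\|g_k\|+E_k)$. Since $\|(W^R\mathbf v)^\perp\|\le\delta^R\|\mathbf v^\perp\|$, it follows that
$$\|\mathbf x_{k+1}^\perp\|\le B\delta^R(\|g_k\|+2E_k).$$
Using $B\delta^R\le1$, we get
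$$\|\mathbf y_{k+1}^\perp\|\le\delta^R\big(\|\mathbf y_k^\perp\|+\|\mathbf x_k^\perp\|+\|\mathbf x_{k+1}^\perp\|+\|d_k\|\big)\le\delta^R\big((\hat A+1)\|g_k\|+(\hat A+3)E_k\big).$$
These two estimates give the second bound in (9).

Finally, put $\ell^i=\ell(\alpha_{k+1}^i)\in[\mu,1]$. By (4),
$$\|z_{k+1}^i-\tfrac12\ell^id_k\|\le\tfrac12\ell^i\|d_k\|+\|s_{k+1}^i-d_k\|.$$
Average over $i$. Because $\ell$ is affine, the mean of the $\ell^i$ is $\ell(A_{k+1})$. Both $\frac1n\sum_i\|s_{k+1}^i-d_k\|$ and $\|\bar z_{k+1}-(g_{k+1}-g_k)\|$ are at most $E_k+E_{k+1}$. This proves (10). ∎

**Lemma 5.** Let $\mu<1$, and define
$$u(x)=\frac{\nabla f(x)-\mu x}{1-\mu},\qquad v(x)=\frac{x-\nabla f(x)}{1-\mu},$$
so that $x=u+v$ and $\nabla f=u+\mu v$. For any points $x_0,x_1,x_2$, put $U_j=u(x_j)-u(x_{j+1})$ and $V_j=v(x_j)-v(x_{j+1})$. Then the following four numbers are nonnegative:
$$\langle V_0,U_0\rangle,\quad\langle V_1,U_1\rangle,\quad\langle V_0+V_1,U_0+U_1\rangle,\quad\langle V_0,U_0\rangle+\langle V_1,U_0+U_1\rangle.$$

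*Proof.* The function $\Phi=(f-\frac\mu2\|\cdot\|^2)/(1-\mu)$ is convex and $1$-smooth, with gradient $u$. By [19, Theorem 2.1.5],
$$\Phi(x')\ge\Phi(x)+\langle u(x),x'-x\rangle+\tfrac12\|u(x')-u(x)\|^2.$$
For $\Psi=\Phi-\frac12\|u\|^2$ this reads $\Psi(x')-\Psi(x)\ge\langle u(x),v(x')-v(x)\rangle$. Sum this inequality around the index cycles $(0,1,0)$, $(1,2,1)$, $(0,2,0)$ and $(0,2,1,0)$, respectively. ∎

For $A,A'\in[1,\kappa]$, write $a=A-1$, $b=1-\mu A$ and $\ell'=\ell(A')$. Note that $\mu\le1/A'\le\ell'\le1$, because $A'\ell'-1=(A'-1)(1-\mu A')\ge0$. Define
$$G=1-\frac A{A'}(2-A\ell')=\Big(1-\frac A{A'}\Big)^2+\frac{A'\ell'-1}{A'^2}A^2,\qquad r(A,A')=\max\big\{b,\ |A\ell'-1|,\ \sqrt G\big\}.$$
The second form of $G$ shows that $r$ is convex in $A$. Consider the piecewise affine function
$$F(h)=1-2Ah+A^2\min\{(1+\mu)h-\mu,\ \ell'h\}.$$
Its breakpoint is $1/A'$, and its values at $\mu$, $1/A'$, $\ell'$ are $b^2$, $G$, $(A\ell'-1)^2$. Its first branch equals $b^2$ at $h=\mu$ and $a^2$ at $h=1$. Therefore
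$$\max_{\mu\le h\le\ell'}F(h)=r(A,A')^2\le\max\{a^2,b^2\}.\tag{11}$$

**Lemma 6.** In Cases I and II we have $\max\{1-\mu,13/15\}\le q_0<1$ and $1/2\le\omega\le1$. Moreover, for $A,A'\in[1,\bar A]$:

- (i) $b\le q_0\,\omega(A)$, and $a\le b$ if $A\le\tau$;
- (ii) $\sqrt\theta\,a\le q_0^2\,\omega(A)$ if $A>\tau$;
- (iii) $\omega(A')\,r(A,A')\le q_0\,\omega(A)$ if $A,A'>\tau$.

*Proof. Case I.* The bounds on $q_0$ and $\omega$ are clear. If $A\le7/5$, then $a\le b\le2/3$. If $A>7/5$, then $b\le8/15\le\frac35q_0$. This proves (i). Part (ii) follows from $a\le(A+1)/2$ and $2/\sqrt5\le q_0^2$.

For (iii), by convexity it suffices to check $\omega(A')r(A,A')\le q_0(A+1)/4$ at $A=7/5$ and $A=3$. At $A=7/5$, (11) gives $r\le8/15$, which is enough. At $A=3$,
$$r^2=\max\{(3-A')^2,\ 2(3-A')/A'\}.$$
For $7/5<A'\le2$ the first term is the larger, and $\omega(A')r=(3-A')(A'+1)/4\le24/25$. For $2\le A'\le3$ we have $\omega(A')^2r^2\le(3-A')(A'+1)^2/16\le9/16$.

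*Case II.* Here $\mu\le2/15$, $\bar A<\Lambda\le5/2$ and $\mu\bar A\le1/3$. The convex function $1-A\ell(A)/2$ equals $\mu$ at $A=2$ and first vanishes at $\Lambda$. Hence
$$0<1-q_0\le\mu\frac{\Lambda-\bar A}{\Lambda-2}\le\mu(5-2\bar A)\le\mu.\tag{12}$$
For $A,A'>5/3$, put $w=\mu\bar A(\bar A-A)$ and $w'=\mu\bar A(\bar A-A')$. Both lie in $[0,5/18]$. The bounds on $q_0$ and $\omega$ follow.

If $A\le5/3$, then $a\le2/3\le b\le1-\mu\le q_0$. If $A>5/3$, we use $\bar A(1-5\mu/3)\le\bar A\ell(\bar A)\le2$ to obtain
$$b(1+w)\le\big(1-\tfrac53\mu\big)\big(1+\mu\bar A(\bar A-\tfrac53)\big)\le1-\tfrac53\mu+2\mu\big(\bar A-\tfrac53\big)=1-\mu(5-2\bar A)\le q_0.$$
This proves (i).

For $c\ge0$, the derivative of $(cA-1)(1+w)$ with respect to $A$ is at least $c(1-\mu\bar A^2)\ge0$. Hence
$$(cA-1)/\omega(A)\le c\bar A-1\qquad(\tau<A\le\bar A).\tag{13}$$
With $c=1$ this gives (ii), because (12) yields
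$$\tfrac23(\bar A-1)=1-\tfrac13(5-2\bar A)\le1-2(1-q_0)\le q_0^2.$$

For (iii), the terms $b$ and $1-A\ell'\le b$ of $r$ are covered by (i). Since $\bar A\ell'=2q_0+w'$ and $w'\le1$, inequality (13) with $c=\ell'$ gives
$$\frac{\omega(A')}{\omega(A)}(A\ell'-1)\le\frac{2q_0-1+w'}{1+w'}\le q_0.$$
It remains to treat $\sqrt G$. If $A\ell'\ge2$, then $1/A'\le\ell'$ gives $G\le(A\ell'-1)^2$, and we are done. Otherwise put $t=1-A/\bar A\in[0,1/3]$. Since $A/A'\ge1-t$,
$$G\le G_0+(1-t)^2w',\qquad G_0:=t^2+(2q_0-1)(1-t)^2.$$
As $2q_0-1\ge1/2$, we have $(1-t)^2\le2G_0$, and so $G\le G_0(1+w')^2$. Also $w\le5t/6$, $2q_0-1\le q_0^2$ and $q_0^{-2}\le4/3$. Therefore
$$\frac{\omega(A')^2G}{q_0^2\,\omega(A)^2}\le\Big(1-2t+\frac73t^2\Big)\Big(1+\frac56t\Big)^2=1-t\Big(\frac13-\frac52t^2\Big)-t^2\Big(\frac{11}{36}-\frac{175}{108}t^2\Big)\le1.\qquad∎$$

## V. Convergence Analysis

### A. Proof of Lemma 2

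All the inequalities we use are homogeneous, so we measure vectors in units of $N$. We write the indices $k,k+1,k+2$ as $0,1,2$. The constants in $O(\cdot)$ are absolute.

*Step 1: Decompose the gradients.* Lemma 4 applies with $\hat A=3$, because $\frac1n\sum_i(\alpha_j^i)^2\le\kappa A_j\le B^2$. From $\|g_0\|\le2$ and $E_0\le1$ we get
$$\|d_0\|\le9,\qquad\|g_1\|\le11,\qquad E_1\le3\eta,\qquad E_2\le12\eta.$$
This proves the first claims of the lemma.

Apply Lemma 5 to $\bar x_0,\bar x_1,\bar x_2$. For $j=0,1$, put
$$P_j=V_j/A_j,\quad Q_j=U_j/A_j,\quad\sigma_j=\langle P_j,Q_j\rangle\ge0,\quad a_j=A_j-1\ge0,\quad b_j=1-\mu A_j\ge0.$$
The vectors $P_j,Q_j$ are $O(1)$, since $d_j=O(1)$ and $1-\mu\ge2/3$. We have $d_j=-A_j(P_j+Q_j)$ and $g_{j+1}-g_j=-A_j(\mu P_j+Q_j)$. Thus (9) gives
$$g_j=P_j+Q_j+O(\eta),\qquad g_{j+1}=b_jP_j-a_jQ_j+O(\eta).\tag{14}$$

*Step 2: Bound $\|g_1\|$.* Let $\hat g=P_0+Q_0$, $\zeta=\mu P_0+Q_0$, $T=\langle\hat g,\zeta\rangle$ and $\ell'=\ell(A_1)$. Since $\langle\zeta-\mu\hat g,\hat g-\zeta\rangle=(1-\mu)^2\sigma_0\ge0$,
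$$\|\zeta\|^2\le(1+\mu)T-\mu\|\hat g\|^2.$$
By (10), $\|\zeta-\frac12\ell'\hat g\|\le\frac12\ell'\|\hat g\|+O(\eta)$. This implies
$$\|\zeta\|^2\le\ell'T+O(\eta),\qquad T\le\ell'\|\hat g\|^2+O(\eta).$$
Strong convexity gives $T\ge\mu\|\hat g\|^2$. So $T=h\|\hat g\|^2+O(\eta)$ for some $h\in[\mu,\ell']$. Expanding $g_1=\hat g-A_0\zeta+O(\eta)$ and using (11), we obtain
$$\|g_1\|^2\le F(h)\|\hat g\|^2+O(\eta)\le r(A_0,A_1)^2\|g_0\|^2+O(\eta).\tag{15}$$

*Step 3: Bound $\|g_2\|$ when $a_0\ge b_0$ and $A_1\le\tau$.* Let $\Sigma=(A_0/A_1)\sigma_0+(A_1/A_0)\sigma_1$. The last two inequalities of Lemma 5 state that
$$\Sigma+\langle P_1,Q_0\rangle+\langle P_0,Q_1\rangle\ge0,\qquad\Sigma+\langle P_1,Q_0\rangle\ge0.$$
Adding them with weights $b_0$ and $a_0-b_0$ gives
$$a_0\Sigma+a_0\langle P_1,Q_0\rangle+b_0\langle P_0,Q_1\rangle\ge0.$$
By (14), $P_1+Q_1=b_0P_0-a_0Q_0+O(\eta)$. Therefore
$$\begin{aligned}a_0\langle P_1,Q_0\rangle+b_0\langle P_0,Q_1\rangle&=\langle b_0P_0-P_1,\ P_1+Q_1\rangle+O(\eta)\\&=b_0^2\|P_0\|^2-a_0b_0\sigma_0-\|P_1\|^2-\sigma_1+O(\eta).\end{aligned}$$
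Since $A_1\ge1$ and $a_0A_1/A_0\le2$, the last two displays yield
$$\|P_1\|^2-\sigma_1\le b_0^2\|P_0\|^2+a_0A_0\sigma_0+O(\eta).\tag{16}$$

Put $\gamma=(1-\mu)^2-\theta$. In both cases $0\le\gamma\le2\theta(1-\mu)$. Indeed, in Case I this reads $0\le11/45\le12/45$, and in Case II we have $0\le\gamma\le\frac59(1-\mu)$. Also $a_1^2\le(\tau-1)^2\le\theta$ and $b_1^2\le\theta+\gamma$. Hence (14) and (16) give
$$\begin{aligned}\|g_2\|^2&\le(\theta+\gamma)\|P_1\|^2+\theta\|Q_1\|^2+O(\eta)\\&\le\theta\|P_1+Q_1\|^2+\gamma(\|P_1\|^2-\sigma_1)+O(\eta)\\&\le(1-\mu)^2b_0^2\|P_0\|^2+\theta a_0^2\|Q_0\|^2+a_0(\gamma A_0-2\theta b_0)\sigma_0+O(\eta).\end{aligned}$$
Because $\gamma A_0\le2\theta(1-\mu)A_0=2\theta(a_0+b_0)$, the coefficient of $\sigma_0$ is at most $2\theta a_0^2$. Since $\|g_0\|^2=\|P_0\|^2+\|Q_0\|^2+2\sigma_0+O(\eta)$, we conclude that
$$\|g_2\|^2\le\max\{(1-\mu)^2b_0^2,\ \theta a_0^2\}\,\|g_0\|^2+O(\eta).\tag{17}$$

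*Step 4: Combine the bounds.* By Lemma 6(i), $a_0>b_0$ implies $A_0>\tau$. There are three possibilities.

- If $a_0\le b_0$, take $j=1$ and use (15), (11) and Lemma 6(i).
- If $a_0>b_0$ and $A_1>\tau$, take $j=1$ and use (15) and Lemma 6(iii).
- If $a_0>b_0$ and $A_1\le\tau$, take $j=2$ and use (17), Lemma 6(i)–(ii) and $1-\mu\le q_0$.

As $\omega\le1$, each possibility gives
$$\omega(A_j)^2\|g_j\|^2\le q_0^{2j}\omega(A_0)^2\|g_0\|^2+O(\eta)\le q_0^{2j}+O(\eta).$$
Since $q_0\ge13/15$, the right side is at most $(q_0+C_0\eta)^{2j}$ for an absolute constant $C_0$. ∎

### B. Proof of Lemma 3

Measure vectors in units of $Nq^{k-1}$. Note that $\rho\le\Delta\le1/4$ and $q\ge7/8$. Also $\|v\|\le\|H^{-m}v\|\le\kappa^m\|v\|$ for every $v$.

*Step 1: Bound the errors.* Under both rules the steps lie in $[1,\kappa]$. So (9) holds with $\hat A=B=\kappa$ and $\eta\le6\kappa^2\delta^R\le\xi/3$. This gives $E_{k+1}\le\frac23\xi q\le\xi q^2$, as required.

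For $j\in\{k-1,k\}$ we have $\|d_j\|\le2\kappa$. Assumption 4 and (9) then give
$$g_{j+1}=(I-A_jH)g_j+\epsilon_j,\qquad\|\epsilon_j\|\le\nu\|d_j\|+\kappa E_j\le3\kappa\xi.\tag{18}$$
In particular, $\|g_{j+1}\|\le\kappa\|g_j\|+3\kappa\xi$. If $\|g_{k-1}\|<14\kappa^3\xi/\Delta$, two applications of this bound yield
$$\|H^{-m}g_{k+1}\|\le16\kappa^{m+5}\xi/\Delta\le\tfrac23\le q^2,$$
and we are done. We may therefore assume that
$$\|g_{k-1}\|\ge14\kappa^3\xi/\Delta,\qquad\text{and hence}\qquad\|g_k\|\le2\kappa\|g_{k-1}\|.\tag{19}$$

*Step 2: Bound the mean step.* Let $e=g_{k-1}/\|g_{k-1}\|$, $h_i=e^TH_ie$ and $h=e^THe\le1$. Let $c^i\in[\mu,1]$ be the reciprocal of the value in (2) at iteration $k$. We claim that
$$c^i\ge h_i-\vartheta_i,\qquad\vartheta_i:=\nu+\frac{4\|s_k^i+A_{k-1}g_{k-1}\|}{\|g_{k-1}\|}.$$
If $s_k^i=0$, then $\vartheta_i\ge4$ and the claim is trivial. Otherwise let $\hat s=s_k^i/\|s_k^i\|$. Then
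$$c^i\ge\frac{\langle s_k^i,z_k^i\rangle}{\|s_k^i\|^2}\ge\hat s^TH_i\hat s-\nu\ge h_i-2\|\hat s+e\|-\nu.$$
The claim now follows from $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, applied with $x=s_k^i$ and $y=-A_{k-1}g_{k-1}$.

By (9), the mean of $\|s_k^i+A_{k-1}g_{k-1}\|$ is at most $(\kappa+1)E_{k-1}+E_k\le3\kappa\xi$. Since $\|g_{k-1}\|\le1$, we get from (19)
$$\bar\vartheta+\delta^R\le14\kappa\xi/\|g_{k-1}\|\le\Delta/\kappa^2.$$
Under (2), $\alpha_k^i-1/h_i=(h_i-c^i)/(c^ih_i)\le\kappa^2\vartheta_i$. Averaging gives $A_kh\le\chi+\Delta$.

Under the pooled rule, put $\tilde{\mathbf c}=W^R\mathbf c$. Then $\alpha_k^i-1/h\le\kappa^2(\bar\vartheta+|\tilde c^i-\bar c|)$, and the mean of $|\tilde c^i-\bar c|$ is at most $\delta^R$. Averaging gives $A_kh\le1+\Delta$. By (7), both rules therefore satisfy
$$A_kh\le2-3\Delta\le(2-\Delta)(1-\Delta).\tag{20}$$

*Step 3: Bound $\|H^{-m}g_{k+1}\|$.* Jensen's inequality for $\lambda\mapsto\lambda^{-2m}$ gives $\|H^{-m}e\|\ge h^{-m}$. Hence $\|g_{k-1}\|\le h^m$, and $\|g_k\|\le2\kappa h^m$ by (19).

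Split the eigenvalues $\lambda$ of $H$ into two groups. If $A_k\lambda\le2-\Delta$, then $|1-A_k\lambda|\le1-\rho$, because $A_k\lambda\ge\mu$. Otherwise
$$\lambda^{-m}|1-A_k\lambda|\le A_k^m(A_k\lambda)^{1-m}\le2\Big(\frac{A_k}{2-\Delta}\Big)^m.$$
Decompose $g_k$ accordingly. By (18), (20) and (7),
$$\begin{aligned}\|H^{-m}g_{k+1}\|&\le(1-\rho)\|H^{-m}g_k\|+2\Big(\frac{A_k}{2-\Delta}\Big)^m\|g_k\|+3\kappa^{m+1}\xi\\&\le(1-\rho)q+4\kappa(1-\Delta)^m+\frac\rho8\\&\le(1-\rho)q+\frac{3\rho}8.\end{aligned}$$
This is at most $q^2$, since $q^2-(1-\rho)q=\rho q/2\ge7\rho/16$. ∎

## VI. Examples

Both examples have $p=1$, so the two formulas in (2) coincide.

**Example 1 (Sharpness of both thresholds).** Let $L=1$ and $f_i(x)=h_ix^2/2$ with $h_i\in[\mu,1]$. Take $W=\frac1n\mathbf 1\mathbf 1^T$, so that $R$ plays no role. Put $h=\frac1n\sum_ih_i$ and $A=\frac1n\sum_i1/h_i$, and start from $x_0^i=1$ and $\alpha_0^i=1/2$.

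For $k\ge1$ all agents hold the same point $x_k$, with $x_1=1-h/2$ and $y_k^i=hx_k$. As long as the iterates are nonzero, $\alpha_k^i=1/h_i$ and
$$x_{k+1}=(1-Ah)x_k=(1-\chi)x_k.$$

Now let every $h_i$ be $\mu$ or $1$. Then $h_i=\ell(1/h_i)$, so $h=\ell(A)$. As $n$ and the proportion of the two types vary, $A$ takes a dense set of values in $[1,\kappa]$. For $\kappa>3+2\sqrt2$ we have $A\ell(A)>2$ immediately to the right of $\Lambda(\kappa)$. So there are divergent runs whose mean steps exceed $\Lambda(\kappa)$ by an arbitrarily small amount. This completes the proof of Theorem 1.

With $n=2$, $h_1=\mu$, $h_2=1$ and $\kappa=3+2\sqrt2$, we get $\chi=(1+\kappa)^2/(4\kappa)=2$ and $x_{k+1}=-x_k$. This completes the proof of Corollary 1.

**Example 2 (A cycle with identical agents).** We use the four-point cycle of Burdakov, Dai and Huang [12], with a piecewise linear derivative. Let $\beta=2+\sqrt5$, and give every agent the objective $f$ with
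$$f'(x)=(1+\beta)x\quad(|x|\le1),\qquad f'(x)=x+\beta\operatorname{sign}x\quad(|x|\ge1).$$
Here $\mu=1$ and $L=3+\sqrt5$. Start every agent at $x_0=\beta$ with $\alpha_0=(\beta-1)/(2\beta)$. The agents remain identical for all $W$ and $R$.

We find $x_1=1$, $\alpha_1=1$ and $x_2=-\beta$. Next $\alpha_2=(1+\beta)/(1+3\beta)$, which equals $\alpha_0$ because $\beta^2=4\beta+1$. By symmetry the iterates repeat $\beta,1,-\beta,-1$. Thus the constant $3$ in Theorem 1(a) cannot be raised to $3+\sqrt5$, and Theorem 2 needs some bound on $\nu$.

## VII. Conclusion

We have shown that DGM-BB-C converges geometrically with no hypothesis on its steps when $\kappa\le3$. The same holds for quadratics of any condition number whose Hessians agree within a factor less than the sharp constant $3+2\sqrt2$. For general objectives with $\kappa\ge15/2$, the exact threshold for the mean step is $\Lambda(\kappa)/L$.

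Three questions remain open. The critical condition number for unconditional convergence lies in $[3,3+\sqrt5]$, and we have not determined it. We do not know the best bound on the mean step for $3<\kappa<15/2$. We also do not know whether order $\ln^2\kappa$ consensus rounds are necessary in Corollary 1.
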